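# Limits of single-criterion estimation under interactive fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** The entropy-adjusted likelihood equations for interactive fixed effects come from a single criterion only when the entropy separates. This paper asks whether a different criterion can succeed when the errors contain Gaussian noise with unknown period-specific variances. A criterion is any integrable function of one unit's data, the variances and the factor space, summed over units. Its expectation must be uniquely maximised at the truth, on an open parameter set, for all loadings that span the factor space. A necessary condition for existence is proved without assuming smoothness, concavity or invariance. With $r\ge2$ factors and $T\ge2r+1$ periods, a criterion exists on the factor spaces of leverage below $\mu$ when $\mu<1/2$, and none exists when $\mu>1/2$. The failure already occurs on a set of factor spaces identified by second moments. With one factor the same boundary binds invariant criteria, but a non-invariant criterion passes it when the variances are bounded and the factor weights stay away from zero. As $T$ grows, a criterion can cover a share of factor spaces tending to one if $T-r\ge(2+\epsilon)\sqrt T$, and only a vanishing share if $T-r\le(2-\epsilon)\sqrt T$.

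**Keywords:** ellipsoid fitting; incidental parameters; interactive fixed effects; M-estimation; minimum trace factor analysis.

**JEL Classification:** C13; C23; C38

## 1 Introduction

Since Neyman and Scott (1948), a standard response to incidental parameters has been to replace the likelihood by a better objective function. Adjusted profile likelihoods (Cox and Reid, 1987), integrated likelihoods (Arellano and Bonhomme, 2009) and likelihoods of within-unit contrasts share one form. Each unit contributes a function of its own data and of the common parameters, and the sum is maximised. The repair is exact in a short panel when the expected sum peaks at the true common parameters, whatever the incidental parameters are.

Interactive fixed effects with period-specific error variances have resisted this approach. Anderson and Rubin (1956) observed that the likelihood with unit-specific coefficients has no maximum. The usual consistent estimators have other forms. Some minimise a quadratic form in sample moments (Ahn, Lee and Schmidt, 2013). Others keep as a parameter the second-moment matrix of the loadings (Bai, 2024; Hayakawa and Yamagata, 2026) or their whole distribution (Kiefer and Wolfowitz, 1956).

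Zhang (2026) comes close to the classical form. He integrates out the loadings and adds the entropy of the remaining contrasts. His Theorem 5 shows that the resulting equations are the gradient of one criterion exactly when the entropy is the sum of a factor-space term and an error-law term. Period-specific noise variances, which his application uses, violate this condition. The estimator then involves two criteria, and its global identification is assumed. Because that theorem concerns one system of equations, it leaves room for a different adjustment, prior or scoring rule to restore a single criterion.

This paper measures that room for errors that contain Gaussian noise with unknown period-specific variances. The parameter set is open, and the criterion must identify the parameters for every configuration of loadings that spans the factor space.

The first contribution is a necessary condition that applies to every integrable criterion. Each factor space has a cone of period weights, made up of the diagonals of the positive semidefinite matrices that annihilate it. If a criterion exists, then factor spaces with a direction in common must also have a nonzero weight vector in common. Five explicit planes violate this condition in a panel with five periods, although second moments identify each of them.

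The second contribution is a sharp boundary for fixed panel length. The leverage of a factor space is the largest diagonal entry of its projection matrix. With $r\ge2$ factors and $T\ge2r+1$ periods, a criterion exists under a leverage bound below one half, and none exists under a bound above one half. With one factor the negative statement holds for invariant criteria, and an explicit non-invariant criterion goes beyond it on compact sets of variances and of factors without zero entries.

The third contribution allows exceptional factor spaces to be discarded. The largest share of the Grassmann manifold that one criterion can cover passes from one to zero as $T-r$ falls through $2\sqrt T$. Second moments identify the model generically down to $T-r=\sqrt{2T}$.

Both constants are known for one particular method, the semidefinite program of minimum trace factor analysis (Ledermann, 1940; Shapiro, 1982). Saunderson, Chandrasekaran, Parrilo and Willsky (2012) related that program to ellipsoid fitting and proved its leverage boundary. Its boundary at $2\sqrt T$ follows from the recent proofs of the ellipsoid fitting conjecture (de la Cerda, Potechin, Tulsiani and Xu, 2026; Koehler and Sohn, 2026; Misiakiewicz and Wen, 2026). Those results are used below. The new statement is that no criterion, convex or not, moves either boundary when there are several factors.

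The question also belongs to the theory of elicitability, whose link to M-estimation is set out by Dimitriadis, Fissler and Ziegel (2024). That theory shows that a vector parameter can have unbiased estimating equations and yet no consistent loss (Frongillo and Kash, 2015). The envelope of expected scores used here comes from Savage (1971) and Gneiting and Raftery (2007). It is combined with the heat equation of the Gaussian density, which also causes slow rates in mixture models (Ho and Nguyen, 2016).

Section 2 gives the necessary condition and a construction. Section 3 derives the two boundaries. Section 4 treats well-conditioned loadings and the scope of the results, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 Single criteria: a necessary condition and a construction

### 2.1 The model and the class of criteria

Let $1\le r<T$, and consider independent units
$$
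Y_i=x_i+v_i+\zeta_i,\qquad x_i=F\lambda_i,\qquad v_i\sim N\{0,\operatorname{diag}(\psi)\}. \tag{1}
$$
The $T\times r$ matrix $F$ has column space $U\in\operatorname{Gr}(r,T)$, and the loadings $\lambda_i$ are fixed. The vector $\zeta_i$ is independent of $v_i$ and has a known law with finite second moments. Taking $\zeta_i=0$ gives Gaussian errors. Taking independent half-normal components for $-\zeta_i$ gives the frontier errors of Zhang (2026) with a known inefficiency scale.

The common parameter $c=(\psi,U)$ ranges over $\Theta\times\mathcal U$, where $\Theta\subset(0,\infty)^T$ and $\mathcal U\subset\operatorname{Gr}(r,T)$ are nonempty open sets. Fix $R\in(0,\infty]$. A *configuration* for $U$ is a finite list $x_1,\ldots,x_N$ of vectors that span $U$ and have length less than $R$.

A *criterion* is a family of Borel functions $\ell(\cdot;c)$ on $\mathbb R^T$, each integrable under every distribution of $Y_i$ in the model. Write
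$$
L_c(x,\psi_0)=\mathbb E_{\psi_0}\,\ell(x+v_i+\zeta_i;c).
$$
The criterion is *identifying* if, for every $c_0=(\psi_0,U_0)\in\Theta\times\mathcal U$ and every configuration for $U_0$,
$$
\sum_{i=1}^N L_c(x_i,\psi_0)<\sum_{i=1}^N L_{c_0}(x_i,\psi_0)\qquad\text{for all }c\ne c_0. \tag{2}
$$
It is *invariant* if $\ell(y+u;\psi,U)=\ell(y;\psi,U)$ for all $u\in U$. The Haar log-likelihood plus any adjustment that does not depend on the data is invariant.

Condition (2) is the usual identification condition for an M-estimator. Suppose that the expected criterion is continuous in $c$ and that a uniform law of large numbers holds. Then (2) is necessary for all approximate maximisers to be consistent, as is seen by replicating a configuration at which it fails.

### 2.2 Weight cones

For a factor space $U$, define
$$
K_U=\{\operatorname{diag}(M):M\succeq0,\ U\subset\ker M\},\qquad
K_U^+=\{\operatorname{diag}(M):M\succeq0,\ U=\ker M\}.
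$$
Let $\Omega$ be the set of nonzero vectors that lie in some member of $\mathcal U$. For $x\in\Omega$, put
$$
K(x)=\bigcap\{K_U:U\in\mathcal U,\ x\in U\}.
$$

**Theorem 1 (Existence of a criterion).** In model (1):

(a) If an identifying criterion exists, then $K(x)\ne\{0\}$ for every $x\in\Omega$.

(b) If an invariant identifying criterion exists, then $\bigcap_{U\in\mathcal U}K_U\ne\{0\}$.

(c) If $\bigcap_{U\in\mathcal U}K_U^+$ has an interior point, then an invariant identifying criterion exists for every $\Theta$ and $R$. It can be chosen quadratic in the data and smooth in $c$.

*Proof.* See Appendix A.

The cones have a classical meaning. Weighted minimum trace factor analysis splits a second-moment matrix into a diagonal part and a positive semidefinite part $\Lambda$, so as to minimise $d'\operatorname{diag}(\Lambda)$. For positive weights $d$, it recovers the factor space $U$ exactly when $d\in K_U$ (Saunderson et al., 2012, Proposition 3.1, after rescaling). Part (a) extracts a weight vector of this kind from an arbitrary criterion.

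The weights come from the envelope $g=\sup_cL_c$. Wherever $g$ is twice differentiable, the vector with components
$$
d_t(x,\psi)=\frac{\partial^2g}{\partial x_t^2}-2\frac{\partial g}{\partial\psi_t} \tag{3}
$$
belongs to $K_U$ for every $U\in\mathcal U$ that contains $x$. If these cones meet only at zero, then $g$ solves the heat equation on some open set. The strong maximum principle then produces a second maximiser, which differs from the truth in both $\psi$ and $U$.

For part (c), let
$$
S(y)=(y-\mathbb E\zeta_i)(y-\mathbb E\zeta_i)'-\operatorname{Var}(\zeta_i),
$$
so that $\mathbb ES(Y_i)=x_ix_i'+\operatorname{diag}(\psi_0)$. The criterion is
$$
\ell(y;\psi,U)=-\operatorname{tr}\big[M(\psi,U)\{S(y)-\operatorname{diag}(\psi)\}\big]-b(\psi). \tag{4}
$$
Here $b$ is strictly concave, and $M(\psi,U)\succeq0$ has kernel $U$ and diagonal $\nabla b(\psi)$. The function $b$ plays the part of the entropy in Zhang (2026), and by construction it does not depend on the factor space. A single criterion can therefore exist even though the Shannon entropy does not separate.

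### 2.3 An example with five periods

Call $U$ *in general position* if all $r\times r$ minors of $F$ are nonzero. When $T\ge2r+1$, the second moments of the data then identify $(\psi,U)$ for every configuration (Anderson and Rubin, 1956, Theorem 5.1).

Take $T=5$ and $r=2$. Let $f^{(t)}$ be the cyclic shift of $(-1,0,1,2,5)'$ that has the entry 5 in period $t$, and let
$$
U_t=\operatorname{span}(\mathbf 1_5,f^{(t)}),\qquad t=1,\ldots,5.
$$
Each plane combines an additive unit effect with one further factor, and each is in general position.

Suppose that $d\in K_{U_t}$. The corresponding matrix $M$ is the Gram matrix of vectors $m_1,\ldots,m_5$ with $\|m_s\|^2=d_s$ and $\sum_sf^{(t)}_sm_s=0$. The triangle inequality gives
$$
5\sqrt{d_t}\le4\max_s\sqrt{d_s}.
$$
If this holds for all five $t$, then $d=0$. The planes share the vector $\mathbf 1_5$, so by Theorem 1(a) no open parameter set that contains all five admits an identifying criterion. This holds however small $\Theta$ is.

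## 3 Sharp boundaries: leverage and the number of factors

The conditions in Theorem 1(a) and (c) differ for a general set $\mathcal U$. They give the same boundary in the two problems of this section.

### 3.1 Leverage

Let $P_U$ be the orthogonal projection on $U$, and let
$$
\mathcal U_\mu=\{U\in\operatorname{Gr}(r,T):\max_t(P_U)_{tt}<\mu\}.
$$

**Theorem 2 (The leverage boundary).** Consider model (1) with $T\ge2r+1$.

(a) If $r/T<\mu<1/2$, an invariant identifying criterion exists on $\Theta\times\mathcal U_\mu$ for every $\Theta$ and $R$.

(b) If $\mu>1/2$ and $r\ge2$, there is a finite set $\mathcal S\subset\mathcal U_\mu$ of factor spaces in general position with the following property. For every $\Theta$, every $R$ and every open $\mathcal U\supset\mathcal S$, no identifying criterion exists on $\Theta\times\mathcal U$.

(c) If $\mu>1/2$ and $r=1$, the conclusion of (b) holds for invariant criteria.

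(d) Let $r=1$, let $\Theta\subset(0,\overline\psi)^T$ with $\overline\psi<\infty$, and let $0<\delta<T^{-1/2}$. For every $R$, an identifying criterion exists on the set of lines spanned by unit vectors $u$ with $\min_t|u_t|>\delta$.

*Proof.* See Appendix B.1.

The criterion in part (d) is explicit. Let $O(u)$ be the matrix $uu'$ with its diagonal set to zero, rescaled to have unit Frobenius norm. With coordinate vectors $e_t$ and indices taken modulo $T$, put
$$
z_t(y;u)=\Big(e_t-\frac{u_t}{u_{t+1}}e_{t+1}\Big)'S(y)\Big(e_t-\frac{u_t}{u_{t+2}}e_{t+2}\Big).
$$
For any $C>16T\overline\psi\,\delta^{-10}$, the criterion is
$$
\ell(y;\psi,u)=C\operatorname{tr}\{O(u)S(y)\}+\sum_{t=1}^T\{2\psi_tz_t(y;u)-\psi_t^2\}. \tag{5}
$$
The first term locates the factor from covariances between periods. The statistic $z_t$ estimates the variance in period $t$ with a bias of second order in the error in $u$, and the first term dominates that bias.

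Thus giving up invariance helps with one factor, whereas with two or more it does not move the boundary. The reason is that distinct lines have no direction in common, while distinct planes can have one.

The criteria (4) and (5) are affine in $S(y)$, with coefficients continuous in $c$. Their maximisers over compact parameter sets are therefore consistent whenever the $r$ nonzero eigenvalues of $N^{-1}\sum_ix_ix_i'$ stay bounded and bounded away from zero.

### 3.2 The number of factors

Theorem 2(b) uses specially chosen factor spaces, so a criterion might still work outside a small exceptional set. Let $\sigma$ be the uniform probability measure on $\operatorname{Gr}(r,T)$, and define
$$
\pi(r,T)=\sup\{\sigma(\mathcal U):\mathcal U\text{ is open and an identifying criterion exists on }\Theta\times\mathcal U\},
$$
with $\sup\emptyset=0$. The set $\Theta$, the bound $R$ and the law of $\zeta_i$ may depend on $T$ in any way.

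**Theorem 3 (The boundary for the number of factors).** Fix $\epsilon\in(0,2)$, and let $T\to\infty$ with $1\le r=r_T<T$ in model (1).

(a) If $T-r\ge(2+\epsilon)\sqrt T$, then $\pi(r,T)\to1$. Criteria of the form (4) suffice.

(b) If $T-r\le(2-\epsilon)\sqrt T$, then $\pi(r,T)\to0$.

*Proof.* See Appendix B.2.

Part (b) needs more than the failure of minimum trace factor analysis. The weights supplied by Theorem 1(a) can vary with $x$ and need not be equal across periods. The proof averages them over the directions in a factor space and over permutations of the periods. On a set $\mathcal U$ of nonvanishing measure, this would produce vectors in $K_U$ whose entries are equal up to a relative mean-square error of smaller order than $T^{-1/2}$. The lower bound of Koehler and Sohn (2026) on the error of ellipsoid fitting excludes such vectors.

Second moments identify the factor model for generic values of the factors and loading moments when $(T-r)^2>T+r$ (Bekker and ten Berge, 1997). This holds when $T-r\ge\sqrt{2T}$. For $T-r$ between $\sqrt{2T}$ and $(2-\epsilon)\sqrt T$, a Gaussian quasi-likelihood that retains the loading moments is therefore generically identifying. A criterion without such a parameter covers only a vanishing share of factor spaces.

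## 4 Strong loadings and the scope of the bounds

The proof of Theorem 1 uses configurations in which most units have the same loading, so that some factors are weak. For smooth criteria an obstruction remains when the loadings are perfectly conditioned.

**Proposition 1 (Well-conditioned loadings).** Let $\mathcal U=\operatorname{Gr}(r,T)$ and $R=\infty$, and suppose that $L_c(x,\psi_0)$ is twice continuously differentiable in $(x,\psi_0,c)$. Suppose that, for some $\epsilon>0$, every $c_0=(\psi_0,U_0)$ is a stationary point of $\sum_iL_c(x_i,\psi_0)$ for all configurations with
$$
\Big\|N^{-1}\sum_ix_ix_i'-P_{U_0}\Big\|<\epsilon.
$$
Let $U_1,\ldots,U_m$ share a nonzero vector and satisfy $\bigcap_jK_{U_j}=\{0\}$. Then for every $\psi_0\in\Theta$ there are an index $j$ and a configuration with $N^{-1}\sum_ix_ix_i'=P_{U_j}$ for which the Hessian of the expected criterion in $U$, at $(\psi_0,U_j)$, is not negative definite.

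*Proof.* See Appendix C.

The five planes of Section 2.3 satisfy the hypothesis. The proposition explains why Zhang (2026) needs two criteria. The entropy adjustment gives the right curvature in the factor space but displaces the variance scores. No smooth criterion on the whole Grassmann manifold centres all the scores and keeps that curvature at all five planes.

**Scope.** The negative results extend to larger models, because further parameters can be held at one value. They therefore cover the frontier family with an unknown inefficiency scale.

They do not reflect a lack of identification when $R<\infty$. Suppose that two mixtures of (1) over bounded loadings coincide. Cancel the characteristic function of $\zeta_i$ near the origin and continue analytically. For each period $t$ this gives $m(a)e^{\psi_ta^2/2}=\widetilde m(a)e^{\widetilde\psi_ta^2/2}$ for all real $a$, where the moment generating functions $m$ and $\widetilde m$ lie between $e^{-R|a|}$ and $e^{R|a|}$. The variances must agree, and then so do the mixing distributions.

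The bounds apply to criteria that are additive over units and contain no parameter describing the loadings. They do not show that the two-criterion estimator of Zhang (2026) is inconsistent. They also concern parameter sets rather than single points. If $K_U^+$ has an interior point, then Theorem 1(c) and Lemma A.1(iv) give a criterion on a neighbourhood of $U$.

## 5 Conclusion

With Gaussian noise of unknown period-specific variance, the reach of single-criterion estimation is governed by the weight cones of minimum trace factor analysis. Replacing the Shannon entropy gives a single criterion under any leverage bound below one half. It also gives one on most factor spaces when $T-r\ge(2+\epsilon)\sqrt T$ and $T$ is large. With several factors, neither constant can be improved by a criterion that is additive over units and free of the loadings.

The cases $\mu=1/2$ and $T-r\sim2\sqrt T$ are not settled here. It also remains open how many summaries of the loadings a criterion must retain to pass the boundaries.

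# Supplementary material

## A Proofs for Section 2

### A.1 Properties of the cones

Let $\Delta=\{d\ge0:\mathbf 1_T'd=1\}$. For an orthonormal basis matrix $B_U$ of $U^\perp$, define $A_U(W)=\operatorname{diag}(B_UWB_U')$ on symmetric matrices $W$. Then $K_U$ and $K_U^+$ are the images under $A_U$ of the positive semidefinite and the positive definite matrices. Both are convex cones of nonnegative vectors, and $K_U\ne\{0\}$.

**Lemma A.1.**

(i) The set $\{(U,d):d\in K_U\}$ is closed.

(ii) If $\bigcap_{j=1}^mK_{U_j}=\{0\}$, the same holds after sufficiently small changes of $U_1,\ldots,U_m$.

(iii) The set $\Omega$ is open, and $\{(x,d):d\in K(x)\cap\Delta\}$ is closed in $\Omega\times\Delta$. Hence $\{x\in\Omega:K(x)=\{0\}\}$ is open.

(iv) If $K_U^+$ contains a closed cube with nonempty interior, then $K_{\widetilde U}^+$ contains that cube for all $\widetilde U$ near $U$.

*Proof.* For (i), let $U_n\to U$ and $\operatorname{diag}(M_n)\to d$, with $M_n\succeq0$ and $U_n\subset\ker M_n$. The traces are bounded, so a subsequence of $M_n$ converges. Its limit shows that $d\in K_U$. Part (ii) follows from (i) and the compactness of $\Delta$.

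For (iii), let $x\in U\in\mathcal U$ and $x_n\to x\ne0$. Choose rotations tending to the identity that carry the direction of $x$ to that of $x_n$. They carry $U$ to spaces $U_n\ni x_n$, which belong to $\mathcal U$ for large $n$. Thus $\Omega$ is open. If also $d_n\in K(x_n)$ and $d_n\to d$, then $d_n\in K_{U_n}$, and (i) gives $d\in K_U$. The last claim follows because $\Delta$ is compact.

In (iv), the map $A_U$ is onto. Choose the bases continuously near $U$, so that $A_{\widetilde U}$ has a right inverse continuous in $\widetilde U$. A positive definite preimage of each vertex of the cube can then be corrected slightly to give a positive definite preimage under $A_{\widetilde U}$. Convexity gives the whole cube. ∎

### A.2 Proof of Theorem 1

The first five steps apply to any identifying criterion. Write $z=(x,\psi)$ and $D=\{x\in\Omega:\|x\|<R\}\times\Theta$.

**The heat equations.** By Fubini's theorem, $L_c(x,\psi)$ is the integral of $y\mapsto\mathbb E\ell(y+\zeta_i;c)$ against the $N\{x,\operatorname{diag}(\psi)\}$ density, and the integral converges absolutely on $D$. These densities form an exponential family, and $D$ corresponds to an open set of natural parameters. Hence $L_c$ is infinitely differentiable on $D$, and derivatives may be taken under the integral (Lehmann and Romano, 2005, Theorem 2.7.1). Differentiating the Gaussian density gives
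$$
\frac{\partial^2L_c}{\partial x_t^2}=2\frac{\partial L_c}{\partial\psi_t},\qquad t=1,\ldots,T. \tag{A.1}
$$

**The envelope.** Let $(x,\psi)\in D$ and $x\in U\in\mathcal U$. Apply (2) to a configuration made of $n$ copies of $x$ and a fixed basis of $U$. Divide by $n$ and let $n\to\infty$. This gives $L_c(x,\psi)\le L_{(\psi,U)}(x,\psi)$ for every $c$. Therefore
$$
g(x,\psi):=\sup_cL_c(x,\psi)=L_{(\psi,U)}(x,\psi)\qquad\text{whenever }x\in U\in\mathcal U. \tag{A.2}
$$
In particular $g$ is finite and lower semicontinuous on $D$.

**Weights from the envelope.** Suppose that $g$ has a second-order Taylor expansion at $z=(x,\psi)$, and define $d(z)$ by (3) from its coefficients. Take any $U\in\mathcal U$ containing $x$, and put $c=(\psi,U)$.

The function $g-L_c$ is nonnegative and vanishes at $z$. Its gradient at $z$ is therefore zero, and its Hessian $H$ in $x$ is positive semidefinite. By (A.2), the function also vanishes at $(x+u,\psi)$ for all small $u\in U$. Hence $u'Hu=0$, and so $Hu=0$, for $u\in U$. By (A.1) and the equality of the gradients,
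$$
H_{tt}=\frac{\partial^2g}{\partial x_t^2}-2\frac{\partial L_c}{\partial\psi_t}
=\frac{\partial^2g}{\partial x_t^2}-2\frac{\partial g}{\partial\psi_t}=d_t(z).
$$
Thus $d(z)\in K_U$. Since $d(z)$ does not depend on the choice of $U$,
$$
d(z)\in K(x). \tag{A.3}
$$

**Semiconvexity on a ball.** Let $B_0\subset D$ be any closed ball. Let $\mathcal C_n$ be the set of $c$ for which the gradient and the Hessian of $L_c$ have norm at most $n$ on $B_0$. Every $c$ belongs to some $\mathcal C_n$. For $n$ large enough that $\mathcal C_n$ is nonempty, put $g_n=\sup_{c\in\mathcal C_n}L_c$.

On $B_0$, the function $g_n$ is Lipschitz, $g_n\le g$, and $g_n+n\|z\|^2/2$ is convex. The sets $\{z\in B_0:g(z)\le g_n(z)\}$ are closed because $g$ is lower semicontinuous. They cover $B_0$ because the supremum in (A.2) is attained. By Baire's theorem, one of them contains an open ball $B_1$. So $g$ is Lipschitz on $B_1$, and $g+n_1\|z\|^2/2$ is convex there for some $n_1$.

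Two facts about convex functions now apply (Evans and Gariepy, 2015, Sections 6.3–6.4). The distributional Hessian is a measure with positive semidefinite matrix values. By Alexandrov's theorem, a second-order expansion exists almost everywhere, and its Hessian is the density of the absolutely continuous part of that measure.

**The envelope cannot solve the heat equations.** Suppose that, on some open ball in $D$, the envelope is continuous and satisfies (A.1) in the sense of distributions. Take $(x^*,\psi^*)$ in the ball and $U^*\in\mathcal U$ containing $x^*$. With $c^*=(\psi^*,U^*)$, define
$$
h(x,s)=(g-L_{c^*})(x,\psi^*+s\mathbf 1_T).
$$
Mollifying $g$ shows that, near $(x^*,0)$, the function $h$ is a locally uniform limit of smooth solutions of $2\partial_sh=\sum_t\partial_{x_t}^2h$. It is therefore a classical solution. It is nonnegative and vanishes at $(x^*,0)$. By the strong maximum principle, $h(x,s)=0$ for all $x$ in a ball $V$ around $x^*$ and all small $s\le0$.

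Fix such an $s<0$ and put $\psi_0=\psi^*+s\mathbf 1_T$. Choose $U_0\in\mathcal U$ different from $U^*$ and close enough to it to meet $V$. The relatively open set $U_0\cap V$ contains a basis $x_1,\ldots,x_r$ of $U_0$. For each $i$,
$$
L_{c^*}(x_i,\psi_0)=g(x_i,\psi_0)=L_{(\psi_0,U_0)}(x_i,\psi_0).
$$
This contradicts (2). Hence no such ball exists.

**Part (a)**

Suppose that $K(x^\circ)=\{0\}$ for some $x^\circ\in\Omega$, rescaled so that $\|x^\circ\|<R$. Then $r\ge2$, because a nonzero vector lies on only one line and $K_U\ne\{0\}$.

**Directions in which the envelope is smooth.** Let $x^\circ,f_2,\ldots,f_r$ be a basis of a member of $\mathcal U$. For $x$ near $x^\circ$ and $w$ near $f_2$, the vectors $x,w,f_3,\ldots,f_r$ also span a member of $\mathcal U$. Choose a basis $w_1,\ldots,w_T$ of $\mathbb R^T$ among such vectors $w$.

By Lemma A.1(iii), the ball $B_0$ can be chosen so that every $(x,\psi)\in B_0$ has two properties. First, $K(x)=\{0\}$. Second, for each $j$, the vectors $x$ and $w_j$ lie in a common member of $\mathcal U$. By (A.2), the function $s\mapsto g(x+sw_j,\psi)$ is then smooth near zero.

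**Removing the singular part.** Let $B_2$ be a closed ball inside the ball $B_1$ found above. For large $n$, let $E_n$ be the set of $(x,\psi)\in B_2$ such that
$$
g(x+sw_j,\psi)+g(x-sw_j,\psi)-2g(x,\psi)\le ns^2
\qquad\text{for all }j\text{ and all }|s|\le1/n.
$$
These sets are closed, since $g$ is continuous on $B_1$. They cover $B_2$ by the previous step. By Baire's theorem, some $E_n$ contains an open ball $B_3$. Letting $s\to0$ shows that $w_j'(\nabla_x^2g)w_j\le n$ on $B_3$ in the sense of distributions.

The matrix measure $\nabla_x^2g+n_1I_T$ is positive semidefinite. On $B_3$, its quadratic form in each direction $w_j$ is at most a multiple of Lebesgue measure. Since $\sum_jw_jw_j'$ is positive definite, the same is true of its trace. Every entry of $\nabla_x^2g$ is therefore absolutely continuous on $B_3$.

**Conclusion.** By (A.3), $d(z)=0$ almost everywhere on $B_3$. The second derivatives in $x$ have no singular part there, and neither do the first derivatives in $\psi$, because $g$ is Lipschitz. Hence $g$ satisfies (A.1) on $B_3$ in the sense of distributions. This was shown to be impossible.

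**Part (b)**

**The envelope does not depend on $x$.** By invariance, $L_{(\psi,U)}(x,\psi)$ takes a single value $a(\psi,U)$ for $x\in U$. Take $U,\widetilde U\in\mathcal U$ and nonzero vectors $x\in U$, $\widetilde x\in\widetilde U$ of length less than $R$. For small $s>0$, (A.2) and invariance give
$$
a(\psi,U)\ge L_{(\psi,\widetilde U)}(sx,\psi)=L_{(\psi,\widetilde U)}(\widetilde x+sx,\psi).
$$
The right-hand side tends to $a(\psi,\widetilde U)$ as $s\to0$. Exchanging the two spaces shows that $a$ does not depend on $U$, so $g(x,\psi)=a(\psi)$ on $D$.

**Conclusion.** By the semiconvexity step, $a$ is Lipschitz on some open ball in $\Theta$ and has a second-order expansion at almost every point of it. At such a point, (A.3) holds for every $x$, so $-2\nabla a(\psi)\in\bigcap_{U\in\mathcal U}K_U$. If this intersection were $\{0\}$, then $a$ would be constant on the ball. The envelope would then satisfy (A.1) on an open set, which is impossible.

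**Part (c)**

**The construction.** Choose $d$ and $\eta>0$ such that $d+(0,\eta)^T\subset K_U^+$ for all $U\in\mathcal U$. Let
$$
b(\psi)=d'\psi+\eta\sum_t\log(1+\psi_t).
$$
This function is strictly concave, and its gradient lies in $d+(0,\eta)^T$. Let $W$ maximise $\log\det W$ subject to $W\succ0$ and $A_U(W)=\nabla b(\psi)$, and put $M(\psi,U)=B_UWB_U'$.

The feasible set is nonempty, and it is bounded because the constraint fixes the trace. The maximiser therefore exists and is unique, and $M$ does not depend on the choice of $B_U$. The map $A_U$ is onto and $\log\det$ has a negative definite Hessian, so the implicit function theorem shows that $M$ is smooth.

**Identification.** For the criterion (4),
$$
L_{(\psi,U)}(x,\psi_0)=-x'M(\psi,U)x-\{b(\psi)+\nabla b(\psi)'(\psi_0-\psi)\}\le-b(\psi_0).
$$
Equality holds exactly when $x\in U$ and $\psi=\psi_0$. Summing over a configuration for $U_0$ gives (2). ∎

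## B Proofs for Section 3

### B.1 Proof of Theorem 2

**Part (a)**

The form of the matrix $M$ below is taken from Saunderson et al. (2012, Theorem 4.2), who treat $d=\mathbf 1_T$. Let $U\in\mathcal U_\mu$, $P=I_T-P_U$ and $p_t=P_{tt}$, so that $p_t>1-\mu>1/2$. Define $Q_{ts}=P_{ts}^2/p_s^2$ for $s\ne t$, and $Q_{tt}=0$. Since $P$ is a projection,
$$
\sum_sQ_{ts}\le\frac{p_t(1-p_t)}{(1-\mu)^2}\le q:=\frac{\mu}{1-\mu}<1.
$$
For $d\in(q,1)^T$, the map $a\mapsto d-Qa$ sends $[0,1]^T$ into $(0,1)^T$ and is a contraction in the maximum norm. Let $a$ be its fixed point. The matrix $M=P\operatorname{diag}(a_t/p_t^2)P$ is positive semidefinite, has kernel $U$, and has diagonal $a+Qa=d$. Hence $(q,1)^T\subset K_U^+$ for every $U\in\mathcal U_\mu$, and Theorem 1(c) applies.

**Part (b)**

**Factor spaces near leverage one half.** Fix two periods $s\ne t$. Partition the periods into blocks $I_1=\{s,t\},I_2,\ldots,I_r$, each of size at least two. Let
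$$
U_{st}(a)=\operatorname{span}(\mathbf 1_T,\ e_s+ae_t,\ \mathbf 1_{I_3},\ldots,\mathbf 1_{I_r}).
$$
At $a=1$ this is the span of the $r$ block indicators, whose leverage is $1/2$. Thus $U_{st}(a)\in\mathcal U_\mu$ for $a$ near one.

**They have no common weights.** If $M$ is symmetric and $M(e_s+ae_t)=0$, then $M_{ss}=a^2M_{tt}$. A vector that belongs to the cones for two different positive values of $a$ therefore has $d_s=d_t=0$. Take two such values for every pair of periods. This gives finitely many members of $\mathcal U_\mu$ that contain $\mathbf 1_T$ and whose cones meet only at zero.

**General position.** Keep $\mathbf 1_T$ and perturb the other basis vectors. Each $r\times r$ minor is a nonzero polynomial in those vectors, so arbitrarily small perturbations put all the spaces in general position. They remain in $\mathcal U_\mu$, and by Lemma A.1(ii) their cones still meet only at zero. Let $\mathcal S$ be the perturbed set. If $\mathcal U\supset\mathcal S$, then $K(\mathbf 1_T)=\{0\}$, and Theorem 1(a) applies.

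**Part (c)**

Use the lines spanned by $e_s+ae_t$, with two values of $a$ near one for each pair of periods. As in part (b), they lie in $\mathcal U_\mu$ and their cones meet only at zero. Both properties survive a small perturbation that makes all entries nonzero. Theorem 1(b) applies.

**Part (d)**

Let $x=\lambda u_0$, where $u_0$ is the true unit vector, and put $\rho=\|O(u)-O(u_0)\|_F$.

**The covariance term.** The off-diagonal part of $u_0u_0'$ has Frobenius norm $n_0\in[\delta^2,1]$. Since $O(u)$ has zero diagonal and unit norm,
$$
\mathbb E\operatorname{tr}\{O(u)S(Y_i)\}=\lambda^2n_0(1-\rho^2/2).
$$

**The variance term.** The indices $t,t+1,t+2$ are distinct, so
$$
\mathbb Ez_t(Y_i;u)-\psi_{0t}=\lambda^2\prod_{j\in\{t+1,t+2\}}u_{0j}\Big(\frac{u_{0t}}{u_{0j}}-\frac{u_t}{u_j}\Big).
$$
For any third index $k$, the ratio $u_t/u_j$ equals $O_{tk}(u)/O_{jk}(u)$. The off-diagonal entries of $O(u)$ and $O(u_0)$ have absolute values in $[\delta^2,1]$. Each difference of ratios is therefore at most $2\rho\delta^{-4}$ in absolute value, and
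$$
|\mathbb Ez_t(Y_i;u)-\psi_{0t}|\le4\lambda^2\rho^2\delta^{-8}.
$$

**Identification.** For the criterion (5), the two steps give
$$
L_{c_0}(x,\psi_0)-L_c(x,\psi_0)\ge\|\psi-\psi_0\|^2+\lambda^2\rho^2\big(C\delta^2/2-8T\overline\psi\,\delta^{-8}\big).
$$
The last bracket is positive. If $\rho=0$, all the ratios agree and $u=\pm u_0$. Every configuration contains a nonzero loading, so (2) holds. ∎

### B.2 Proof of Theorem 3

Put $k=T-r$. Let $G$ be a $T\times k$ matrix of independent standard normal variables, with rows $\gamma_t'$. The orthogonal complement $U$ of its column space has law $\sigma$, and
$$
K_U=\{(\gamma_t'W\gamma_t)_{t\le T}:W\succeq0\}.
$$
The cone $K_U^+$ is obtained by requiring $W\succ0$. Two results on ellipsoid fitting are used, both for $k\to\infty$.

(E1) If $\limsup T/k^2<1/4$, then with probability tending to one there is $W\succ0$ with $\gamma_t'W\gamma_t=1$ for every $t$ (Misiakiewicz and Wen, 2026, Theorem 1.3).

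(E2) If $T/k^2\to\alpha\in(1/4,\infty)$, then
$$
\Gamma=\inf_{W\succeq0,\ \operatorname{tr}W=k}\ \inf_{a\ge0}\ \frac1T\sum_{t=1}^T\Big(\frac{\gamma_t'W\gamma_t}{\sqrt k}-a\Big)^2
$$
converges in probability to a positive constant (Koehler and Sohn, 2026, Theorem 1.2(ii)).

**Part (a)**

Since $T\le k(k+1)/2$, the matrices $\gamma_t\gamma_t'$ are almost surely linearly independent. The map $A_U$ is then onto, and $K_U^+$ is open. By (E1), $\mathbf 1_T$ is an interior point of $K_U^+$ with probability tending to one.

For $q\in(0,1)$, let $\mathcal G_q=\{U:[q,1]^T\subset K_U^+\}$. This set is open by Lemma A.1(iv). When it is nonempty, Theorem 1(c) gives an identifying criterion on it. As $q\uparrow1$ the sets $\mathcal G_q$ increase, and their union contains every $U$ for which $\mathbf 1_T$ is interior to $K_U^+$. Hence $\pi(r,T)\ge\sup_q\sigma(\mathcal G_q)\to1$.

**Part (b)**

Define
$$
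e(U)=T^{-1/2}\min_{d\in K_U}\|d-\mathbf 1_T\|,\qquad
\tau(U)=\max\Big\{\sum_tw_t^4:w\in U^\perp,\ \|w\|=1\Big\}.
$$
The main step is the following inequality. If an identifying criterion exists on $\Theta\times\mathcal U$ and $\tau(U)\le\tau_0$ on $\mathcal U$, then
$$
\int_{\mathcal U}e(U)\,d\sigma(U)\le(6\tau_0T/r)^{1/2}. \tag{B.1}
$$

**A field of weights.** By Theorem 1(a) and Lemma A.1(iii), the correspondence $x\mapsto K(x)\cap\Delta$ on $\Omega$ has nonempty compact values and a closed graph. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection $\omega(x)$. Put $\omega(x)=\mathbf 1_T/T$ outside $\Omega$.

By the spectral theorem, each element of $K_U\cap\Delta$ is a convex combination of vectors $(w_t^2)_{t\le T}$, with $w$ a unit vector in $U^\perp$. Its squared norm is thus at most $\tau(U)$. Since $\tau_0\ge1/T$, it follows that $\|\omega(x)\|^2\le\tau_0$ for all $x$.

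Let $m$ be the mean of $\omega$ over the unit sphere of $\mathbb R^T$, and let $\overline\omega(U)$ be its mean over the unit sphere of $U$. Then $m\in\Delta$ and $\|m\|^2\le\tau_0$. Because $K_U$ is closed and convex, $\overline\omega(U)\in K_U$ for every $U\in\mathcal U$.

**Averaging over directions.** Let $q_1,\ldots,q_r$ be a uniformly random orthonormal frame, and let $U$ be its span. The operator $f\mapsto\mathbb E\{f(q_2)\mid q_1\}$ is the spherical Radon transform. It vanishes on spherical harmonics of odd degree. On those of degree $2j$ its eigenvalue is
$$
(-1)^j\prod_{i=1}^j\frac{2i-1}{T+2i-3}
$$
(Groemer, 1996, Section 3.4). Thus $|\mathbb Ef(q_1)f(q_2)|\le\mathbb Ef(q_1)^2/(T-1)$ for every square-integrable $f$ with mean zero.

Now $\overline\omega(U)=\mathbb E\{r^{-1}\sum_j\omega(q_j)\mid U\}$. Apply Jensen's inequality, and then the last bound to each coordinate of $\omega-m$. This gives
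$$
\mathbb E\|\overline\omega(U)-m\|^2\le\Big(\frac1r+\frac1{T-1}\Big)\tau_0\le\frac{2\tau_0}r. \tag{B.2}
$$

**Averaging over periods.** Let $\Pi$ be a uniformly random permutation matrix, independent of $U$. Let $J$ be the indicator that $\Pi U\in\mathcal U$, and define
$$
p(U)=\mathbb E_\Pi J,\qquad d^*(U)=\mathbb E_\Pi\{J\,\Pi'\overline\omega(\Pi U)\}.
$$
Since $K_{\Pi U}=\Pi K_U$, the vector $d^*(U)$ belongs to $K_U$ for every $U$. With $m_0=m-\mathbf 1_T/T$,
$$
d^*(U)-\frac{p(U)}T\mathbf 1_T=\mathbb E_\Pi\big[J\,\Pi'\{\overline\omega(\Pi U)-m\}\big]+\mathbb E_\Pi(J\,\Pi'm_0).
$$
The space $\Pi U$ has law $\sigma$, so by Jensen's inequality and (B.2) the first term has mean square at most $2\tau_0/r$.

The entries of $m_0$ sum to zero, and hence
$$
\mathbb E_\Pi(\Pi'm_0m_0'\Pi)=\frac{\|m_0\|^2}{T-1}\Big(I_T-\frac{\mathbf 1_T\mathbf 1_T'}T\Big).
$$
For every unit vector $a$, the Cauchy–Schwarz inequality gives $\{\mathbb E_\Pi(J\,a'\Pi'm_0)\}^2\le\|m_0\|^2/(T-1)$. As $\|m_0\|\le\|m\|$, the second term has squared norm at most $\tau_0/r$. Since $(\sqrt2+1)^2<6$,
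$$
\mathbb E\|d^*(U)-p(U)\mathbf 1_T/T\|^2\le6\tau_0/r.
$$

Because $K_U$ is a cone, the norm on the left is at least $p(U)e(U)/\sqrt T$. Both $e$ and $\sigma$ are invariant under permutations, so $\mathbb E\{p(U)e(U)\}=\int_{\mathcal U}e\,d\sigma$. The Cauchy–Schwarz inequality now proves (B.1).

**The typical size of $\tau$.** Adding columns to $G$ can only increase $\tau(U)$ and decrease $e(U)$. In this step and the next, it is therefore enough to take $k=\lfloor(2-\epsilon)\sqrt T\rfloor$.

With probability tending to one, all squared singular values of $G$ lie in $[T/2,2T]$. Chevet's inequality gives
$$
\mathbb E\max_{\|a\|=1}\|Ga\|_4\le C_0(\sqrt k+T^{1/4})
$$
for an absolute constant $C_0$ (for both facts see Vershynin, 2018, Theorems 4.6.1 and 8.7.1). Hence
$$
\tau(U)=\max_{a\ne0}\frac{\|Ga\|_4^4}{\|Ga\|^4}=O_p(T^{-1}),
$$
and $\sigma\{\tau\ge T^{-3/4}\}\to0$.

**The typical size of $e$.** Work on the event $\|G\|^2\le2T$, and let $W\succeq0$ attain $e(U)$. If $e(U)\le1/2$, then
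$$
\frac12\le\frac1T\sum_t\gamma_t'W\gamma_t\le2\operatorname{tr}W.
$$
Using $kW/\operatorname{tr}W$ and $a=\sqrt k/\operatorname{tr}W$ in the definition of $\Gamma$ gives
$$
e(U)^2\ge\frac{(\operatorname{tr}W)^2}k\,\Gamma\ge\frac{\Gamma}{16k}.
$$
Here $T/k^2\to(2-\epsilon)^{-2}>1/4$. By (E2), there is $\kappa>0$, depending only on $\epsilon$, such that $\sigma\{e<\kappa T^{-1/4}\}\to0$.

**Conclusion.** Let $\mathcal U$ be any open set with an identifying criterion. The function $\tau$ is continuous, so $\mathcal U\cap\{\tau<T^{-3/4}\}$ is open. If it is nonempty, the restricted criterion is identifying on it, and (B.1) applies with $\tau_0=T^{-3/4}$. By Markov's inequality,
$$
\sigma(\mathcal U)\le\sigma\{\tau\ge T^{-3/4}\}+\sigma\{e<\kappa T^{-1/4}\}+\frac{T^{1/4}}\kappa\Big(\frac{6T^{1/4}}r\Big)^{1/2}.
$$
The last term is $O(T^{-1/8})$ because $r/T\to1$. The right-hand side does not depend on $\mathcal U$ and tends to zero. ∎

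## C Proof for Section 4

### C.1 Proof of Proposition 1

**The scores are centred for each unit.** Replicate an orthogonal basis of $U_0$ whose vectors have length $\sqrt r$. Its second-moment matrix is $P_{U_0}$. With enough replications, adding one unit with any $x\in U_0$ keeps that matrix within $\epsilon$ of $P_{U_0}$. Subtracting the two stationarity conditions gives
$$
D_cL_c(x,\psi_0)=0\quad\text{at }c=(\psi_0,U_0),\qquad\text{for every }x\in U_0. \tag{C.1}
$$

**A common value function.** The factor spaces containing a given $x\ne0$ form a connected manifold. By (C.1), $g(x,\psi)=L_{(\psi,U)}(x,\psi)$ takes the same value for all of them. Locally, $U\ni x$ can be chosen as a smooth function of $x$, starting from any given space. Hence $g$ is twice continuously differentiable for $x\ne0$. By the chain rule and (C.1), the function $g-L_c$ and its gradient in $(x,\psi)$ vanish at $(x,\psi_0)$ whenever $c=(\psi_0,U)$ and $0\ne x\in U$.

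**A direction without positive curvature.** Let $x_1$ be a common vector of $U_1,\ldots,U_m$, of length $\sqrt r$. Let $H_j$ be the Hessian in $x$ of $g-L_{(\psi_0,U_j)}$ at $(x_1,\psi_0)$. The gradient vanishes along $U_j$, so $U_j\subset\ker H_j$. By (A.1), every $H_j$ has the diagonal $d(x_1,\psi_0)$ given by (3).

If all the $H_j$ are positive semidefinite, this diagonal lies in $\bigcap_jK_{U_j}=\{0\}$, and every $H_j$ is zero. Whether or not that happens, there are an index $j$ and a nonzero $w\in U_j^\perp$ with $w'H_jw\le0$.

**The Hessian of the criterion.** Complete $x_1$ to an orthogonal basis $x_1,\ldots,x_r$ of $U_j$, with all lengths $\sqrt r$. Put
$$
c(s)=\big(\psi_0,\operatorname{span}(x_1+sw,x_2,\ldots,x_r)\big).
$$
For $i\ge2$, $L_{c(s)}(x_i,\psi_0)=g(x_i,\psi_0)$ does not depend on $s$. The function $g-L_{c(s)}$ and its gradient vanish at $(x_1+sw,\psi_0)$. A Taylor expansion from that point to $(x_1,\psi_0)$, with the continuity of the Hessian, gives
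$$
\sum_{i=1}^r\{L_{c(s)}(x_i,\psi_0)-L_{c(0)}(x_i,\psi_0)\}=-\tfrac12s^2\,w'H_jw+o(s^2).
$$
The path has nonzero velocity in $\operatorname{Gr}(r,T)$, and the second derivative of the expected criterion along it is nonnegative. The Hessian is therefore not negative definite. ∎
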